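\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Flow Matching Bottlenecks Discover Classes:\\Minimal Codes, Linear Probes, and a Universal Geometry without Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
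\maketitle

\begin{abstract}
An encoder trained through a conditional flow decoder is posterior sufficient at the ideal optimum. Sufficiency does not explain why such encoders are useful, because it is compatible with keeping every detail and with scrambling the code. This work proves that Gaussian noise on the code and a quadratic penalty are enough to force class structure, even when encoder and decoder are arbitrary functions. Suppose the data contain hidden classes that remain recognizable under corruption, while relative entropy inside each class contracts by a factor $\eta<1$. For a suitable penalty $\beta$, every near-minimizer of the Flow Matching loss discards almost all information other than the class. One labelled example per class then gives an accurate linear probe. The codes approach a configuration that depends only on $\beta$ and the class frequencies, and which is a regular simplex for balanced classes. The bounds do not involve the data dimension. The threshold $\beta>\eta$ is sharp as the largest class probability tends to zero, and for $K$ classes a code of dimension polylogarithmic in $K$ suffices in that regime. In the small-noise limit, the codes recover the connected components of every compactly supported distribution that has finitely many of them. The main tool is a comparison, proved through Ehrhard's inequality, between arbitrary Gaussian mixtures and orthogonal signals of the same relative entropy. The results concern the population loss and do not address optimization.
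\end{abstract}

\section{Introduction}

Generative encoders are judged by what a linear probe can read from them, and they often pass this test without having seen a label~\cite{preechakul,soda}. Cao~\cite{cao} showed that the clean-prediction loss of Conditional Flow Matching~\cite{lipman} selects exactly the encoders that preserve the posterior of a sample $X$ given an observation $C$. That paper reports nearly perfect linear probes on a synthetic benchmark, notes that its theory gives neither minimality nor semantic quality, and closes by asking whether such a bottleneck yields semantic transfer.

The obstacle is the decoder. An unrestricted decoder can undo any invertible transformation of the code, so the loss cannot tell a linearly readable representation from a scrambled one. Existing probe guarantees avoid the difficulty by using a bilinear critic, a linear prediction head, or a bi-Lipschitz decoder~\cite{haochen,lee,zhang}. These restrictions leave out the expressive decoders used for generation.

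This work leaves both networks unrestricted and changes the connection between them. The decoder receives $Z=E(C)+\xi$, with $\xi$ standard Gaussian, and the objective is
\begin{equation}
\cL(E,D)=\E\big[w(t)\norm{D(X_t,t,Z)-X}^2\big]+\frac\beta2\,\E\norm{E(C)}^2.
\label{eq:loss}
\end{equation}
This is the bottleneck of a variational autoencoder with fixed variance. The weight $w$ is the likelihood weight, cut off at a noise level $\sigma$. With that weight, the decoder rewards the code for its information about a noisy copy $V=X+\sigma X_0$ of the data.

Let $Y$ be a class that can be recognized from both $C$ and $V$. One nat of code information about $Y$ earns one nat of reward. Suppose that a nat about details inside a class earns at most $\eta<1$, because the noise partly destroys those details. Every nat costs at least $\beta$. For $\eta<\beta<1$, this suggests that only the class is worth encoding. The main theorem confirms the suggestion:
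\begin{equation}
I(C;Z\mid Y)\le\delta,\qquad
\text{one-shot linear probe error}\le\frac{137\,\delta}{(1-\beta)^2}.
\label{eq:intro}
\end{equation}
Here $\delta$ collects the excess loss, the ambiguity of the classes, and explicit corrections for the code dimension and the class frequencies.

The accounting above is not a proof, because a Gaussian code pays more than $\beta$ per nat. An encoder might reduce that overhead by using details inside a class as a source of randomness. It could then signal the class through a variance, or through a choice among many codewords, and no linear probe would read it. The central step shows that such schemes cannot pay for themselves.

The contributions are as follows.
\begin{itemize}[leftmargin=2em,itemsep=3pt]
\item \textbf{Semantic transfer with an unrestricted decoder.} Near-minimizers of Eq.~\eqref{eq:loss} are nearly minimal, admit a one-shot linear probe, and have a unique limiting geometry (Theorem~\ref{thm:main}). No earlier linear-probe guarantee appears to allow an unrestricted decoder.
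\item \textbf{A comparison inequality.} Up to an explicit error, Gaussian mixtures carry no more information about their index than orthogonal signals of equal relative entropy (Theorem~\ref{thm:compare}).
\item \textbf{Nonparametric scope.} A log-Sobolev inequality inside each class suffices, as does a spectral gap for bounded classes. In the small-noise limit, compactness and connectedness suffice (Corollary~\ref{cor:components}).
\item \textbf{Sharpness.} The conclusion fails for $\beta<\eta$. Deterministic reconstruction through the same bottleneck can fail to isolate the class at every penalty (Proposition~\ref{prop:example}).
\end{itemize}

\section{Related Work}

\paragraph{Sufficiency of generative encoders.} Cao~\cite{cao} and Zero-Flow Encoders~\cite{zeroflow} characterize sufficient encoders through flow objectives. Oko et al.~\cite{oko} develop approximate sufficiency for contrastive pretraining. Sufficiency is invariant under invertible maps of the code, so it does not determine a geometry. Cheng et al.~\cite{cheng} give statistical guarantees for diffusion-trained encoders under an identification assumption. Li et al.~\cite{li} analyze diffusion representations for mixtures of low-rank Gaussians with a denoiser of matching form. The present analysis assumes no parametric form for the data or the networks.

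\paragraph{Linear-probe guarantees.} The closest result in purpose is that of HaoChen et al.~\cite{haochen}. They prove that minimizers of a spectral contrastive loss admit accurate linear probes when the augmentation graph has few well-separated clusters. Their proof is a matrix factorization argument, which a nonlinear decoder rules out. Lee et al.~\cite{lee} treat prediction of one view from another under approximate conditional independence. Zhang et al.~\cite{zhang} relate masked autoencoders to contrastive losses for bi-Lipschitz decoders.

\paragraph{Information bottleneck.} Profiling the decoder turns Eq.~\eqref{eq:loss} into a variational information bottleneck~\cite{tishby,alemi}. This reduction is a known consequence of the I-MMSE formula~\cite{gsv,kingma}. The closest earlier idea is to cluster by compressing a point while keeping information about a diffused copy of it, due to Tishby and Slonim~\cite{slonim} and Strouse and Schwab~\cite{strouse}. Contraction coefficients are known to mark the onset of nontrivial bottleneck solutions~\cite{agkn,wu}. Those analyses allow arbitrary encoding channels, which have no preferred coordinates. The new part here is the analysis of an additive Gaussian code, where the linear structure arises.

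\paragraph{Collapse and universality.} Simplex geometry was observed in supervised classifiers~\cite{papyan} and derived for free features under a linear head~\cite{fang}. Theorem~\ref{thm:main} obtains it without labels and with an arbitrary head. It also gives a setting in which representations of different modalities provably agree, as proposed in~\cite{huh}.

\section{Class Structure of Flow Matching Codes}

\subsection{A noisy bottleneck prices information}

Let $X\in\R^d$ have a finite second moment, and let $C$ be a possibly random observation of it. The autoencoder $C=X$ is allowed. Set
\[
U=E(C)\in\R^q,\qquad Z=U+\xi,\qquad X_t=tX+(1-t)X_0.
\]
Here $\xi$ and $X_0$ are standard Gaussian, $t$ is uniform on $[0,1]$, and these three variables are independent of each other and of the data. Fix $\beta\in(0,1)$ and $\sigma>0$, and define
\begin{equation}
w(t)=\frac{t}{(1-t)^3}\,\mathbf 1\Big\{t\le\frac1{1+\sigma}\Big\},\qquad V=X+\sigma X_0.
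\label{eq:weight}
\end{equation}
A pair $(E,D)$ is \emph{$\eps$-optimal} if its loss in Eq.~\eqref{eq:loss} is within $\eps$ of the infimum over all measurable pairs with code dimension $q$.

\begin{proposition}[Profiled loss]
\label{prop:profile}
For every encoder with $\E\norm U^2<\infty$,
\begin{equation}
\inf_D\cL(E,D)=I(X;V)-\cG(E),\qquad \cG(E):=I(V;Z)-\frac\beta2\E\norm U^2.
\label{eq:profile}
\end{equation}
\end{proposition}

An $\eps$-optimal encoder therefore maximizes $\cG$ up to $\eps$. Its decoder has excess risk at most $\eps$ over the Bayes denoiser for that code, so the same hypothesis controls both networks.

\subsection{Classes survive corruption and their details contract}

Let $Y\in\{1,\ldots,K\}$, with $K\ge2$, be a hidden class with probabilities $\pi_1\ge\cdots\ge\pi_K>0$. Training never sees $Y$. Two numbers describe its relation to the data.

\begin{definition}[Ambiguity and contraction]
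\label{def:class}
Draw $\widetilde Y$ from $P(Y\mid C)$ using fresh randomness. The \emph{ambiguity} is $\alpha=H(\widetilde Y\mid V)$. Let $\mathsf K_y$ be the kernel $P(V\mid C,Y=y)$. The \emph{contraction} $\eta\in[0,1]$ is the least constant such that
\[
\KL\big(\rho\mathsf K_y\,\|\,P(V\mid Y=y)\big)\le\eta\,\KL\big(\rho\,\|\,P(C\mid Y=y)\big)
\]
for every class $y$ and every law $\rho$ for which the divergence on the right is finite.
\end{definition}

If $C$ determines $Y$, then $\alpha=H(Y\mid V)$. In general, Fano's inequality makes $\alpha$ small when both $C$ and $V$ admit accurate classifiers, however nonlinear. The next result bounds $\eta$.

\begin{proposition}[Two sources of contraction]
\label{prop:eta}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If each $P(X\mid Y=y)$ satisfies a log-Sobolev inequality with constant $\Lambda$, then $\eta\le\Lambda/(\Lambda+\sigma^2)$.
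\item Suppose each $P(X\mid Y=y)$ has support of diameter at most $R$. Suppose also that, for some $\lambda>0$ and conditionally on each class, $\E\Var(g(C)\mid V)\ge\lambda\Var g(C)$ for all square-integrable $g$. Then
\[
\frac\eta{1-\eta}\le\frac{18+2R^2/\sigma^2}{\lambda}.
\]
\end{enumerate}
\end{proposition}

Part (a) follows from a known contraction estimate. It covers every class that is a $\sqrt\Lambda$-Lipschitz image of a standard Gaussian vector of any dimension. Part (b) asks for a spectral gap in the graph that joins observations through a common noisy view. This is the kind of hypothesis used in contrastive theory.

\subsection{Near-optimal codes are minimal, linear, and unique}

A \emph{constellation} is a list $m=(m_1,\ldots,m_K)$ of vectors. Its value is
\begin{equation}
F(m)=I(Y;m_Y+\xi)-\frac\beta2\sum_y\pi_y\norm{m_y}^2.
\label{eq:F}
\end{equation}
Let $F^*$ be the supremum over all dimensions, and let $F^*-\omega_q$ be the supremum in dimension $q$. Lemma~\ref{lem:geometry} shows that, for an absolute constant $c_1$,
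\begin{equation}
\omega_q=0\ \text{ if }q\ge K-1,\qquad
\omega_q\le c_1H(Y)\sqrt{(\log K)/q}\ \text{ if }q\ge c_1\log K.
\label{eq:width}
\end{equation}
Write $M(m)$ for the Gram matrix of the centered vectors $m_y-\sum_j\pi_jm_j$.

The \emph{one-shot probe} is built as follows. Draw one observation from each class, independently, and let $\widehat m_y$ be its noiseless code. Go through the classes in order, retaining $y$ unless $\widehat m_y$ lies within $(1-\beta)/2$ of a prototype already retained. For a fresh code $U$, predict the retained class that maximizes the affine score $\langle\widehat m_y,U\rangle-\norm{\widehat m_y}^2/2$.

The theorem holds for either of two parameter pairs:
\begin{equation}
\text{(I)}\quad\kappa=\beta,\quad\theta=\frac{\pi_1}{\beta}\log\frac e{\pi_1};
\qquad\qquad
\text{(II)}\quad\kappa=\frac{\beta\pi_K}{\beta\pi_K+1-\beta},\quad\theta=0.
\label{eq:pairs}
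\end{equation}

\begin{theorem}[Flow Matching discovers classes]
\label{thm:main}
Let $(\kappa,\theta)$ be either pair in Eq.~\eqref{eq:pairs}, and assume $\kappa>\eta$. Put
\[
\delta=\frac{\eps+\alpha+\omega_q+\theta}{\kappa-\eta}.
\]
Every $\eps$-optimal pair $(E,D)$ has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \emph{Minimality.} $\boxed{I(C;Z\mid Y)\le\delta.}$
\item \emph{Linear transfer.} The expected error of the one-shot probe is at most $137\,\delta/(1-\beta)^2$.
\item \emph{Universal geometry.} There is a matrix $M^*$, depending only on $\pi$ and $\beta$, such that
\[
\E\min\big\{1,\norm{M(\widehat m)-M^*}_F^2\big\}\le c_2\,\delta.
\]
The constant $c_2$ depends only on $\pi$ and on a positive lower bound for $\beta$. The matrix $M^*$ is the Gram matrix of $K$ points at mutual distances greater than $(1-\beta)/2$. For uniform $\pi$ they form a regular simplex.
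\end{enumerate}
\end{theorem}

Pair (I) covers the whole range $\eta<\beta<1$. For $K$ balanced classes its correction $\theta$ is of order $(\log K)/K$, and $\omega_q\to0$ once $q/\log^3K\to\infty$. Pair (II) has no correction. It applies to every $\eta<1$ when $\beta$ is close enough to one.

The matrix $M^*$ does not depend on what the classes look like. Encoders trained separately on two modalities, with the same class frequencies and penalty, therefore agree up to an isometry as $\delta\to0$.

\begin{corollary}[Polynomial tolerance]
\label{cor:poly}
If $\eta<1$ and $q\ge K-1$, there is a $\beta$ for which every $\eps$-optimal pair has expected one-shot error at most
\[
\frac{1100\,(\eps+\alpha)}{\pi_K^2(1-\eta)^3}.
\]
\end{corollary}

\begin{corollary}[Nonnegative codes]
\label{cor:relu}
Restrict all encoders, including those in the definition of $\eps$-optimality, to take values in $[0,\infty)^q$ with $q\ge K$. Then $I(C;Z\mid Y)\le(\eps+\alpha)/(\beta-\eta)$ for every $\pi$ and every $\beta\in(\eta,1)$.
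\end{corollary}

\subsection{Variation inside a class cannot pay for itself}

The next two results hold for any square-integrable $U$ jointly distributed with $Y$, where $Z=U+\xi$. Let $\gamma$ denote the standard Gaussian law, and put
\[
k_y=\KL\big(P(Z\mid Y=y)\,\|\,\gamma\big).
\]

\begin{theorem}[Gaussian mixtures versus orthogonal signals]
\label{thm:compare}
Let $e_1,\ldots,e_K$ be the standard basis of $\R^K$, and let $\xi'$ be an independent standard Gaussian vector in $\R^K$. Then
\begin{equation}
\boxed{I(Y;Z)\le I\big(Y;\sqrt{2k_Y}\,e_Y+\xi'\big)+\max_y\pi_yk_y.}
\label{eq:compare}
\end{equation}
The last term can be omitted if $U$ has nonnegative coordinates.
\end{theorem}

\paragraph{Proof idea.} First move each class into its own block of coordinates. Concavity of mutual information in the channel matrix bounds the loss from this move by a derivative. After the move, the likelihood ratios of the classes are independent under $\gamma$. Each is log-convex, so by Ehrhard's inequality it has the law of $e^{\phi(g)}$, where $\phi$ is convex and $g$ is one Gaussian variable. This representation bounds the derivative. It also shows, by counting crossings, that an affine $\phi$ is best at a given relative entropy. An affine $\phi$ corresponds to a single codeword. Appendix~\ref{app:compare} gives the proof.

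\begin{proposition}[Constellations are extremal]
\label{prop:key}
For either pair in Eq.~\eqref{eq:pairs},
\begin{equation}
I(Y;Z)+\kappa\,I(U;Z\mid Y)-\frac\beta2\E\norm U^2\le F^*+\theta.
\label{eq:key}
\end{equation}
\end{proposition}

Thus one codeword per class would remain optimal, up to $\theta$, even if details earned $\kappa$ per nat. They earn at most $\eta$, and the difference $\kappa-\eta$ drives the collapse.

\subsection{Connected components are always recovered}

At small noise, no isoperimetric hypothesis is needed.

\begin{corollary}[The code recovers the components of the support]
\label{cor:components}
Let $X$ have compact support with $K$ connected components, where $2\le K<\infty$. Let $Y$ be the component containing $X$, and let $\Delta$ be the least distance between components. Take $C=X$, $q\ge K-1$, and
\[
c=\Delta^2/45,\qquad\beta=1-e^{-c/\sigma^2},\qquad\eps\le e^{-5c/\sigma^2}.
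\]
As $\sigma\to0$, uniformly over $\eps$-optimal pairs, both $I(X;Z\mid Y)$ and the expected one-shot error tend to zero. Moreover, $\norm{M(\widehat m)-M^*}_F/\norm{M^*}_F\to0$ in probability.
\end{corollary}

The components may be nested, linked, or fractal. They need not have densities or share a dimension.

\section{A Controlled Example}

Let $Y$ be uniform, let $g$ be an independent standard Gaussian variable, and take
\begin{equation}
C=X=\big(\Delta e_Y,\sqrt\Lambda\,g\big),\qquad q\ge K.
\label{eq:example}
\end{equation}
The classes are parallel lines, and $g$ is a nuisance. Here $\eta=\Lambda/(\Lambda+\sigma^2)$, because translations along a line attain the bound in Proposition~\ref{prop:eta}(a). The ambiguity tends to zero as $\Delta/\sigma\to\infty$.

\begin{proposition}[Both the threshold and the objective matter]
\label{prop:example}
In the model of Eq.~\eqref{eq:example}, the following hold.
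\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $\beta<\eta$, there is a constant $c(\beta,\eta)>0$, independent of $K$ and $\Delta$, such that every $\eps$-optimal pair satisfies $I(C;Z\mid Y)\ge c(\beta,\eta)-\alpha-\eps$.
\item Suppose $\Lambda>4\Delta^2$, and replace the Flow Matching term by the reconstruction error $\E\norm{D(Z)-X}^2$. For no $\beta>0$ is a nonzero function of $Y$ an optimal encoder.
\end{enumerate}
\end{proposition}

Part (a) shows that the threshold in pair (I) cannot be lowered. Part (b) reflects the known preference of reconstruction for directions of large variance~\cite{balestriero}. Under Eq.~\eqref{eq:weight}, a nuisance of any finite variance is worth strictly less per nat than the class. Corollary~\ref{cor:poly} therefore applies for every $\Lambda$, and its bound tends to zero with $\sigma$ when $\eps\le\alpha$.

\section{Limitations}

The theorems describe near-minimizers of the population loss. They do not show that gradient descent finds one. A general efficient guarantee is unlikely, since well-separated parallel Gaussian sheets satisfy the hypotheses and can be hard to learn under lattice assumptions~\cite{clwe}.

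The tolerances are small. They are polynomial in Corollary~\ref{cor:poly} and exponential in $\sigma^{-2}$ in Corollary~\ref{cor:components}. When $\beta$ is near one the prototypes are close together, so it matters that the probe reads $U$ before the noise is added. Whether $\theta$ can be removed from pair (I) for signed codes remains open.

The weight in Eq.~\eqref{eq:weight} and the fixed code variance are both used in the proofs. The clipped velocity weight in the experiments of~\cite{cao} is not covered. Finally, the semantic variable is discrete. Continuous attributes and dense prediction, the other part of the question in~\cite{cao}, are not treated.

\section{Conclusion}

Flow Matching with a likelihood weight values a feature by how well it survives noise. A noisy, penalized code turns that ranking into a geometry. When classes survive and their details contract, near-optimal codes concentrate at one point per class, a single label per class makes them linearly readable, and their arrangement depends on the data only through the class frequencies. No restriction on the decoder is needed.

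\begingroup\small
\begin{thebibliography}{99}
\bibitem{preechakul} K. Preechakul, N. Chatthee, S. Wizadwongsa, S. Suwajanakorn. Diffusion autoencoders: Toward a meaningful and decodable representation. CVPR, 2022.
\bibitem{soda} D. Hudson et al. SODA: Bottleneck diffusion models for representation learning. CVPR, 2024.
\bibitem{cao} J. Cao. Drift Variation Autoencoder: Unifying generation and representation learning through conditional posterior flow matching. arXiv:2608.25138, 2026.
\bibitem{lipman} Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.
\bibitem{haochen} J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
\bibitem{lee} J. Lee, Q. Lei, N. Saunshi, J. Zhuo. Predicting what you already know helps: Provable self-supervised learning. NeurIPS, 2021.
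\bibitem{zhang} Q. Zhang, Y. Wang, Y. Wang. How mask matters: Towards theoretical understandings of masked autoencoders. NeurIPS, 2022.
\bibitem{zeroflow} Y. Wang, L. Wang, S. Liu, T. Suzuki. Zero-Flow Encoders. arXiv:2602.00797, 2026.
\bibitem{oko} K. Oko, L. Lin, Y. Cai, S. Mei. A statistical theory of contrastive pre-training and multimodal generative AI. Preprint, 2025.
\bibitem{cheng} H. Cheng, L. Kang, C. Yuan, C. Zhong. Diffusion representation learning for semi-supervised nonparametric estimation and inference. arXiv:2612.05571, 2026.
\bibitem{li} X. Li et al. Understanding representation dynamics of diffusion models via low-dimensional modeling. Preprint, 2025.
\bibitem{tishby} N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. Allerton, 1999.
\bibitem{alemi} A. Alemi, I. Fischer, J. Dillon, K. Murphy. Deep variational information bottleneck. ICLR, 2017.
\bibitem{gsv} D. Guo, S. Shamai, S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
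\bibitem{kingma} D. Kingma, R. Gao. Understanding diffusion objectives as the ELBO with simple data augmentation. NeurIPS, 2023.
\bibitem{slonim} N. Tishby, N. Slonim. Data clustering by Markovian relaxation and the information bottleneck method. NeurIPS, 2000.
\bibitem{strouse} D. Strouse, D. Schwab. The information bottleneck and geometric clustering. Neural Computation, 2019.
\bibitem{agkn} V. Anantharam, A. Gohari, S. Kamath, C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. Preprint, 2013.
\bibitem{wu} T. Wu, I. Fischer, I. Chuang, M. Tegmark. Learnability for the information bottleneck. UAI, 2019.
\bibitem{papyan} V. Papyan, X. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.
\bibitem{fang} C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model. PNAS, 2021.
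\bibitem{huh} M. Huh, B. Cheung, T. Wang, P. Isola. The Platonic representation hypothesis. ICML, 2024.
\bibitem{balestriero} R. Balestriero, Y. LeCun. How learning by reconstruction produces uninformative features for perception. ICML, 2024.
\bibitem{clwe} J. Bruna, O. Regev, M. Song, Y. Tang. Continuous LWE. STOC, 2021.
\bibitem{payaro} M. Payar\'o, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. IEEE Trans. Inf. Theory, 2009.
\bibitem{reeves} G. Reeves, H. Pfister, A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. ISIT, 2018.
\bibitem{ehrhard} A. Ehrhard. Sym\'etrisation dans l'espace de Gauss. Math. Scand., 1983.
\bibitem{pw} Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. IEEE Trans. Inf. Theory, 2016.
\bibitem{ccsw} Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.
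\bibitem{jl} W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math., 1984.
\bibitem{gozlan} N. Gozlan, M. Madiman, C. Roberto, P.-M. Samson. Deviation inequalities for convex functions motivated by the Talagrand conjecture. Preprint, 2017.
\bibitem{karlin} S. Karlin, A. Novikoff. Generalized convex inequalities. Pacific J. Math., 1963.
\end{thebibliography}
\endgroup

\appendix

\section{Notation and Quoted Results}

Logarithms are natural, and all spaces are standard Borel. For $f\ge0$, write $\Ent f=\E f\log f-\E f\log\E f$. A law $\mu$ has log-Sobolev constant $\Lambda$ if $\Ent_\mu(g^2)\le2\Lambda\,\E_\mu\norm{\nabla g}^2$ for all smooth $g$. The following published results are used.

\begin{enumerate}[label=(Q\arabic*),leftmargin=3em,itemsep=3pt]
\item \textbf{I-MMSE}~\cite{gsv}. For square-integrable $X$,
\[
I(X;\sqrt\tau X+X_0)=\frac12\int_0^\tau\E\norm{X-\E[X\mid\sqrt sX+X_0]}^2\dd s.
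\]
\item \textbf{Matrix form}~\cite{payaro,reeves}. Let $S$ be a random vector with finitely many values. Then $I(S;HS+\xi)$ depends on the matrix $H$ only through $A=H^\top H\succeq0$. With $\Sigma=\Cov(S\mid HS+\xi)$, its first two derivatives in a symmetric direction $B$ are
\[
\tfrac12\E\tr(\Sigma B)\qquad\text{and}\qquad-\tfrac12\E\tr(\Sigma B\Sigma B).
\]
They are continuous in $A$, and the information is concave in $A$.
\item \textbf{Ehrhard's inequality}~\cite{ehrhard}. Let $\Phi$ be the standard normal distribution function. On convex sets, $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations.
\item \textbf{Continuity}~\cite{pw}. If $U_n\to U$ in $L^2$, the differential entropy of $U_n+\xi$ converges to that of $U+\xi$.
\item \textbf{Contraction}~\cite{ccsw}. If $\mu$ has log-Sobolev constant $\Lambda$, then
\[
\KL\big(\rho*\mathcal N(0,\sigma^2I)\,\|\,\mu*\mathcal N(0,\sigma^2I)\big)\le\frac{\Lambda}{\Lambda+\sigma^2}\KL(\rho\|\mu).
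\]
\item \textbf{Dimension reduction}~\cite{jl}. If $q\ge c_1\log K$, any $K$ Euclidean points can be mapped into $\R^q$ so that each squared distance is multiplied by a factor in $[1,1+c_1\sqrt{(\log K)/q}]$.
\end{enumerate}

Three elementary facts also recur. Let $\varphi_u$ be the density of $u+\xi$, and let $p,p'$ be densities. Then
\begin{gather}
\tfrac12\E\norm U^2=I(U;Z)+\KL(P_Z\|\gamma),\label{eq:energy}\\
\KL(p\|p')\ge\int\big(\sqrt p-\sqrt{p'}\big)^2,\qquad
\int\sqrt{\varphi_u\varphi_{u'}}=e^{-\norm{u-u'}^2/8}.\label{eq:hell}
\end{gather}
The inequality in Eq.~\eqref{eq:hell} implies $\Ent f\ge\Var\sqrt f$. Since $Z$ depends on $C$ only through $U$, one also has $I(C;Z\mid Y)=I(U;Z\mid Y)$.

\section{Proofs for the Profiled Loss and the Contraction Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:profile}]
The best decoder is $\E[X\mid X_t,t,Z]$. Put $\tau=t^2/(1-t)^2$. Then $X_t/(1-t)=\sqrt\tau X+X_0$ and $w(t)\dd t=\frac12\mathbf 1\{\tau\le\sigma^{-2}\}\dd\tau$. Applying (Q1) conditionally on $Z$ shows that the least Flow Matching risk is $I(X;V\mid Z)$. This equals $I(X;V)-I(V;Z)$, because $Z$ and $V$ are independent given $X$.
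\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eta}]
The kernel $\mathsf K_y$ first draws $X$ given $(C,Y=y)$ and then adds Gaussian noise. Data processing and (Q5) give (a).

For (b), condition throughout on one class, and let $f(C)$ be the density of $\rho$ with respect to the law of $C$. The input divergence is $\Ent f$, and the output divergence is $O=\Ent\E[f\mid V]$. The chain rule gives
\begin{equation}
\Ent f-O=\E\Ent(f\mid V)\ge\E\Var(\sqrt f\mid V)\ge\lambda\Var\sqrt f.
\label{eq:lost}
\end{equation}
Split $f=f_1+f_2$ with $f_1=\min(f,4)$. The functional $\Ent$ is convex and homogeneous, hence subadditive. By joint convexity of relative entropy, any two output laws of $\mathsf K_y$ have divergence at most $R^2/(2\sigma^2)$. Therefore
\[
O\le\Ent f_1+\frac{R^2}{2\sigma^2}\E f_2.
\]
Now $\Ent f_1\le\E(f_1\log f_1-f_1+1)\le\E(f_1-1)^2\le9\,\E(\sqrt f-1)^2$. Also $f_2\le2(\sqrt f-1)^2$ pointwise, and $\E(\sqrt f-1)^2=2(1-\E\sqrt f)\le2\Var\sqrt f$. Hence
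\[
O\le(18+2R^2/\sigma^2)\Var\sqrt f.
\]
Combining this with Eq.~\eqref{eq:lost} proves (b).
\end{proof}

\section{Proof of the Comparison with Orthogonal Signals}
\label{app:compare}

By (Q4) and Eq.~\eqref{eq:energy}, both sides of Eq.~\eqref{eq:compare} are continuous under $L^2$ approximation of $U$. It therefore suffices to treat $U$ with finitely many values. The approximation can preserve nonnegativity. The density of $P(Z\mid Y=y)$ with respect to $\gamma$ is
\[
f_y(z)=\E\big[e^{\langle U,z\rangle-\norm U^2/2}\mid Y=y\big].
\]
Its logarithm is convex, Lipschitz, and real analytic.

The three lemmas below concern one such function $f$. Let $G\sim\gamma$ and $k=\E f(G)\log f(G)$, and let $g$ be a scalar standard Gaussian. The first lemma is a known consequence of Ehrhard's inequality; compare~\cite{gozlan}.

\begin{lemma}[Reduction to one dimension]
\label{lem:rearrange}
If $f\not\equiv1$, there is a convex, strictly increasing $\phi:\R\to\R$ such that $f(G)$ and $e^{\phi(g)}$ have the same law.
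\end{lemma}

\begin{proof}
The law of $\log f(G)$ has no atoms, since $\log f$ is analytic and nonconstant. The sublevel sets of $\log f$ are convex and have measure less than one. By (Q3), the map $x\mapsto\Phi^{-1}(\gamma\{\log f\le x\})$ is finite and concave on $(\inf\log f,\infty)$. It increases from $-\infty$ to $\infty$, so it is strictly increasing. Let $\phi$ be its inverse.
\end{proof}

\begin{lemma}[Gradient bound]
\label{lem:gradient}
For every $a>0$,
\[
\big\lVert\E[\nabla f(G)\,e^{-af(G)}]\big\rVert\le\sqrt{2k}\;\E[f(G)\,e^{-af(G)}].
\]
\end{lemma}

\begin{proof}
The case $f\equiv1$ is trivial. Otherwise put $h=\exp(-ae^{\phi})$, a decreasing function, and fix a unit vector $v$. Gaussian integration by parts and the Hardy--Littlewood rearrangement inequality give
\[
\E[\langle v,\nabla f\rangle e^{-af}]
=\frac1a\E[-\langle v,G\rangle e^{-af}]
\le\frac1a\E[-g\,h(g)]
=\E[\phi'e^\phi h].
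\]
Under the probability measure $e^\phi\gamma$, the increasing function $\phi'$ and the decreasing function $h$ have nonpositive covariance. The last expression is thus at most $\E[\phi'e^\phi]\,\E[e^\phi h]$. Finally, $\E[\phi'e^\phi]=\E[ge^\phi]$. The variational formula for relative entropy bounds this by $\inf_{s>0}(k+s^2/2)/s=\sqrt{2k}$.
\end{proof}

The next lemma uses the sign-change method of Karlin and Novikoff~\cite{karlin}.

\begin{lemma}[A single codeword is extremal]
\label{lem:crossing}
Let $\chi(x)=(ax+b)\log(ax+b)$ with $a,b>0$. Then
\[
\E\chi(f(G))\ge\E\chi\big(e^{\sqrt{2k}\,g-k}\big).
\]
\end{lemma}

\begin{proof}
Assume $f\not\equiv1$, and put $\phi_0(g)=\sqrt{2k}\,g-k$. The variables $e^{\phi(g)}$ and $e^{\phi_0(g)}$ give equal expectations to $x$ and to $x\log x$. If $\phi=\phi_0$ there is nothing to prove. Otherwise, convexity makes $\{\phi<\phi_0\}$ an open interval. Equality of the means shows that this interval is neither empty nor all of $\R$.

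Suppose it is $(g_1,\infty)$. Put $v_1=\phi(g_1)=\phi_0(g_1)$ and $\chi_1(x)=x\log x-(1+v_1)x$. This function decreases below $e^{v_1}$ and increases above it. For $g>g_1$ one has $v_1<\phi<\phi_0$, and for $g<g_1$ one has $\phi_0\le\phi<v_1$. Hence $\chi_1(e^\phi)\le\chi_1(e^{\phi_0})$ everywhere, strictly on a half-line. This contradicts equality of their expectations. An interval $(-\infty,g_1)$ is excluded in the same way, with the inequalities reversed.

The interval is therefore a bounded one, $(g_1,g_2)$. Put $v_i=\phi(g_i)=\phi_0(g_i)$. The function $v\mapsto\chi'(e^v)=a+a\log(ae^v+b)$ is convex. Subtracting its chord through $v_1$ and $v_2$ amounts to subtracting a linear combination of $x$ and $x\log x$ from $\chi$. The resulting function $\widetilde\chi$ decreases on $[e^{v_1},e^{v_2}]$ and increases on each side of that interval.

On $(g_1,g_2)$ one has $v_1<\phi<\phi_0<v_2$. Elsewhere $\phi\ge\phi_0$, and the two values lie on the same side of $(v_1,v_2)$. In every case $\widetilde\chi(e^\phi)\ge\widetilde\chi(e^{\phi_0})$. Taking expectations proves the lemma.
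\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
\emph{Step 1: separate the classes.} Let $S\in\R^{Kq}$ have blocks $S_y=U\mathbf 1\{Y=y\}$. Let $Z^0=S+\xi^0$, with $\xi^0$ standard Gaussian. The original code is $Z=HS+\xi$ with $H=(I_q,\ldots,I_q)$. Since $I(U;Z\mid Y)=I(U;Z^0\mid Y)$,
\[
I(Y;Z)-I(Y;Z^0)=I(S;Z)-I(S;Z^0).
\]
By (Q2), this is at most the derivative at $A=I$ in the direction $H^\top H-I$. Distinct blocks of $S$ are never both nonzero, so
\begin{equation}
I(Y;Z)-I(Y;Z^0)\le-\frac12\sum_{y\ne j}\E\big\langle\E[S_y\mid Z^0],\E[S_j\mid Z^0]\big\rangle.
\label{eq:tangent}
\end{equation}
For nonnegative $U$ the right side is at most zero.

\emph{Step 2: bound the derivative.} The density of $Z^0$ with respect to $\gamma$ is $\bar f(z)=\sum_y\pi_yf_y(z_y)$, and
\[
\E[S_y\mid Z^0=z]=\pi_y\nabla f_y(z_y)/\bar f(z).
\]
For $s>0$ define, with expectations under $\gamma$,
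\[
L_y=\E e^{-s\pi_yf_y},\qquad
r_y=\frac{\pi_y\E[f_ye^{-s\pi_yf_y}]}{L_y},\qquad
b_y=\frac{\pi_y\E[\nabla f_y\,e^{-s\pi_yf_y}]}{L_y},\qquad L=\prod_yL_y.
\]
Use $1/\bar f=\int_0^\infty e^{-s\bar f}\dd s$ and independence of the blocks under $\gamma$. The right side of Eq.~\eqref{eq:tangent} becomes
\[
-\frac12\int_0^\infty L\sum_{y\ne j}\langle b_y,b_j\rangle\dd s\le\frac12\int_0^\infty L\sum_y\norm{b_y}^2\dd s.
\]
Fubini's theorem applies because $\norm{\nabla f_y}/f_y$ is bounded. Lemma~\ref{lem:gradient} gives $\norm{b_y}^2\le2k_yr_y^2$. Also $r_y\le\pi_y$, since $f_y$ and $e^{-s\pi_yf_y}$ have nonpositive covariance. Finally, $\int_0^\infty L\sum_yr_y\dd s=-\int_0^\infty L'\dd s=1$. It follows that
\[
I(Y;Z)\le I(Y;Z^0)+\max_y\pi_yk_y.
\]

\emph{Step 3: replace each class by one codeword.} One has
\[
I(Y;Z^0)=\sum_y\pi_yk_y-\E_\gamma[\bar f\log\bar f],
\]
where $\bar f$ is a sum of independent terms. Condition on all but one term and apply Lemma~\ref{lem:crossing}, once for each class. Replacing every $f_y$ by an independent variable $e^{\sqrt{2k_y}\,g_y-k_y}$ cannot decrease the displayed expression. After these replacements it equals $I(Y;\sqrt{2k_Y}\,e_Y+\xi')$.
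\end{proof}

\section{Extremality and Geometry of Constellations}

Put $\mathsf P=\E\norm U^2$. Let $\widehat m_y\sim P(U\mid Y=y)$ be independent of each other and of $(Y,U,\xi)$. Then $(Y,\widehat m_Y+\xi)$ has the law of $(Y,Z)$. Because $\widehat m$ is independent of $Y$, conditioning on it can only increase this mutual information. Hence
\begin{equation}
I(Y;Z)-\frac\beta2\mathsf P\le\E F(\widehat m).
\label{eq:prototype}
\end{equation}
Centering a constellation leaves its information unchanged and raises $F$ by $\frac\beta2\norm{\sum_y\pi_ym_y}^2$.

\subsection{Proof of Proposition~\ref{prop:key}}

\emph{Pair (I).} Apply Eq.~\eqref{eq:energy} within each class. The left side of Eq.~\eqref{eq:key} becomes $I(Y;Z)-\beta\sum_y\pi_yk_y$.

Suppose $k_y>\beta^{-1}\log(e/\pi_y)$ for some $y$, and replace $U$ by zero on that class. With $W=\mathbf 1\{Y=y\}$, the quantity $I(Y;Z\mid W)$ does not change. Both before and after the replacement,
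\[
I(Y;Z\mid W)\le I(Y;Z)\le I(Y;Z\mid W)+H(W).
\]
The information thus falls by at most $H(W)\le\pi_y\log(e/\pi_y)$, which is less than the saving $\beta\pi_yk_y$.

One may therefore assume $k_y\le\beta^{-1}\log(e/\pi_y)$ for all $y$. Since $x\log(e/x)$ increases on $(0,1]$, this gives $\max_y\pi_yk_y\le\theta$. Theorem~\ref{thm:compare} now yields
\[
I(Y;Z)-\beta\sum_y\pi_yk_y\le F\big((\sqrt{2k_y}\,e_y)_y\big)+\theta\le F^*+\theta.
\]

\emph{Pair (II).} Let $\bar U=\E[U\mid Y]$, $\bar Z=\bar U+\xi$, and $v=\E\norm{U-\bar U}^2$. Independence of the prototypes gives $\E\norm{\sum_y\pi_y\widehat m_y}^2\ge\pi_Kv$. Centering in Eq.~\eqref{eq:prototype} therefore gives
\begin{equation}
I(Y;Z)-\frac\beta2\mathsf P\le F^*-\frac{\beta\pi_K}2v.
\label{eq:first}
\end{equation}

Let $\psi$ be the log-density of $\bar Z$ with respect to $\gamma$, which is convex. The variational formula and Jensen's inequality give
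\[
\KL(P_Z\|\gamma)\ge\E\psi(Z)\ge\E\psi(\bar Z)=\KL(P_{\bar Z}\|\gamma).
\]
By Eq.~\eqref{eq:energy}, $I(U;Z)\le I(Y;\bar Z)+v/2$. Since $I(Y;\bar Z)\le F^*+\frac\beta2(\mathsf P-v)$,
\begin{equation}
I(U;Z)-\frac\beta2\mathsf P\le F^*+\frac{1-\beta}2v.
\label{eq:second}
\end{equation}

Add Eqs.~\eqref{eq:first} and~\eqref{eq:second} with weights $1-\kappa$ and $\kappa$, and use $I(U;Z)=I(Y;Z)+I(U;Z\mid Y)$. The terms in $v$ cancel because $(1-\kappa)\beta\pi_K=\kappa(1-\beta)$. \qed

\subsection{Good constellations separate their classes}

\begin{lemma}[Separation]
\label{lem:separation}
Apply the retention rule of the one-shot probe to a constellation $m$. Let $p(m)$ be the total probability of the discarded classes. Then
\[
F^*-F(m)\ge\frac{(1-\beta)^2}8\,p(m).
\]
\end{lemma}

\begin{proof}
Assign each discarded class to an earlier retained class within distance $(1-\beta)/2$. Assign each retained class to itself. Let $W$ be the class assigned to $Y$, and put $Z=m_Y+\xi$. Equation~\eqref{eq:energy}, applied to $m_Y-m_W$ given $W$, shows that
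\[
I(Y;Z\mid W)\le\tfrac12\E\norm{m_Y-m_W}^2\le(1-\beta)^2p(m)/8.
\]

Color the classes by independent fair bits, and let $S$ be the color of $Y$. In a group with conditional class probabilities $x_i$, the variance of $S$ averages over colorings to $\frac14(1-\sum_ix_i^2)\ge\frac14(1-\max_ix_i)$. The retained class is a heaviest member of its group. Some coloring therefore satisfies $\bar v:=\E\Var(S\mid W)\ge p(m)/4$. Fix that coloring.

Append the coordinate $\sqrt s\,(S-\E[S\mid W])$ to the constellation, and let $Z'$ be its noisy version. The extra penalty is $\beta s\bar v/2$. Since $W$ is a function of $Y$, the extra information is
\[
I(Y;Z'\mid Z)\ge I(Y;Z'\mid Z,W)\ge I(Y;Z'\mid W)-I(Y;Z\mid W).
\]
By (Q2), $I(Y;Z'\mid W)$ has derivative $\bar v/2$ at $s=0$. Its second derivative in $s$ is at least $-\bar v/8$, because the variance of a bit is at most $1/4$. Hence
\[
I(Y;Z'\mid W)\ge\bar v\,(s/2-s^2/16).
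\]
With $s=4(1-\beta)$, the value $F$ increases by at least $(1-\beta)^2(\bar v-p(m)/8)\ge(1-\beta)^2p(m)/8$.
\end{proof}

\begin{lemma}[Uniqueness and dimension]
\label{lem:geometry}
The supremum $F^*$ is attained, and all maximizers have the same Gram matrix $M^*$. Their points are more than $(1-\beta)/2$ apart, and they form a regular simplex if $\pi$ is uniform. For every constellation,
\[
\min\{1,\norm{M(m)-M^*}_F^2\}\le c_2\,(F^*-F(m)),
\]
with $c_2$ as in Theorem~\ref{thm:main}. Equation~\eqref{eq:width} holds.
\end{lemma}

\begin{proof}
It suffices to consider centered constellations. They span at most $K-1$ dimensions, and their Gram matrices form the convex cone $\{M\succeq0:M\pi=0\}$. By (Q2) with $S=e_Y$, the value $F$ is a continuous concave function of $M$. The set $\{F\ge0\}$ contains zero and lies in the compact set $\{\beta\sum_y\pi_yM_{yy}\le2H(Y)\}$. A maximizer $M^*$ therefore exists.

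All posterior class probabilities are positive, so $\Sigma$ has range $\mathbf 1^\perp$. If $\tr(\Sigma B\Sigma B)=0$, the bilinear form $B$ vanishes on $\mathbf 1^\perp$. If also $B\pi=0$, then $B=0$, because $\pi\notin\mathbf 1^\perp$. The Hessian does not involve $\beta$, and by continuity it is uniformly negative definite on bounded subsets of the cone. This gives the quadratic bound when $\norm{M-M^*}_F\le1$. Concavity along segments from $M^*$ gives the bound for all other $M$. In particular, $M^*$ is unique.

Lemma~\ref{lem:separation} shows that no class is discarded at a maximizer. For uniform $\pi$, uniqueness makes $M^*$ invariant under permutations, so the points form a regular simplex.

Finally, (Q2) shows that the information is nondecreasing in the pairwise distances. Indeed, if $p$ is the posterior of $Y$, then
\[
\tr(\Sigma B)=\frac12\sum_{i,j}p_ip_j(B_{ii}+B_{jj}-2B_{ij}).
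\]
The penalty of a centered constellation is $\frac\beta4\sum_{i,j}\pi_i\pi_j\norm{m_i-m_j}^2$, and at a maximizer it is at most $H(Y)$. Applying (Q6) to a maximizer and centering again proves Eq.~\eqref{eq:width}.
\end{proof}

\section{Proofs of the Main Theorem and Its Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{A benchmark.} Fix a constellation $m$ in $\R^q$. The variable $\widetilde Y$ has law $\pi$, so the randomized code $m_{\widetilde Y}$ satisfies
\[
I(V;m_{\widetilde Y}+\xi)-\frac\beta2\E\norm{m_{\widetilde Y}}^2\ge F(m)-H(\widetilde Y\mid V)=F(m)-\alpha.
\]
Write $\widetilde Y$ as a function of $C$ and an independent seed. Conditioning on the seed can only increase the information about $V$. Some value of the seed therefore gives a deterministic encoder that does at least as well. By Proposition~\ref{prop:profile}, every $\eps$-optimal encoder has
\begin{equation}
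\cG(E)\ge F^*-\eps',\qquad\eps'=\eps+\alpha+\omega_q.
\label{eq:lower}
\end{equation}

\emph{Part (i).} Put $J=I(C;Z\mid Y)$. Applying Definition~\ref{def:class} to the laws $P(C\mid Z,Y)$ gives $I(V;Z\mid Y)\le\eta J$. Hence
\begin{equation}
\cG(E)\le I(Y;Z)+\eta J-\frac\beta2\mathsf P.
\label{eq:upper}
\end{equation}
By Proposition~\ref{prop:key}, the right side is at most $F^*+\theta-(\kappa-\eta)J$. Comparison with Eq.~\eqref{eq:lower} gives $J\le\delta$.

\emph{Part (iii).} Equations~\eqref{eq:prototype}, \eqref{eq:lower}, and~\eqref{eq:upper} give
\begin{equation}
\E[F^*-F(\widehat m)]\le\eps'+\eta\delta\le\kappa\delta\le\delta.
\label{eq:gap}
\end{equation}
Now apply Lemma~\ref{lem:geometry}.

\emph{Part (ii).} Let $p_y$ be the density of $Z$ given $Y=y$, so that $J=\E\KL(\varphi_U\|p_Y)$. Given $Y$, the vectors $U$ and $\widehat m_Y$ are independent and identically distributed. In a Hilbert space, the mean squared distance to a fixed point is at least half the mean squared distance between two independent copies. Equation~\eqref{eq:hell} therefore gives
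\[
J\ge\E\int\big(\sqrt{\varphi_U}-\sqrt{p_Y}\big)^2\ge\E\big[1-e^{-\norm{U-\widehat m_Y}^2/8}\big].
\]
Since $1/(1-e^{-x})\le1+1/x$, Markov's inequality yields
\[
P\big(\norm{U-\widehat m_Y}\ge(1-\beta)/4\big)\le\frac{129\,\delta}{(1-\beta)^2}.
\]
By Lemma~\ref{lem:separation} and Eq.~\eqref{eq:gap}, the class $Y$ is discarded with probability at most $8\delta/(1-\beta)^2$. Outside these two events the probe is correct, because it selects the nearest retained prototype and those prototypes are more than $(1-\beta)/2$ apart.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Use pair (II), with $\beta$ chosen so that $\kappa=(1+\eta)/2$. Then $\kappa-\eta=(1-\eta)/2$ and
\[
1-\beta=\frac{\pi_K(1-\kappa)}{\kappa+\pi_K(1-\kappa)}\ge\frac{\pi_K(1-\eta)}2.
\]
Substitute these in Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Let $F_+$ be the supremum of $F$ over constellations $m_y=a_ye_y$ with $a_y\ge0$. The benchmark argument gives $\cG(E)\ge F_+-\alpha-\eps$. Equations~\eqref{eq:upper} and~\eqref{eq:energy}, followed by the nonnegative case of Theorem~\ref{thm:compare}, give
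\[
\cG(E)\le I(Y;Z)-\beta\sum_y\pi_yk_y-(\beta-\eta)J\le F_+-(\beta-\eta)J.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:components}]
Each component is relatively open in the support and so has positive probability. The component nearest to $V$ is correct unless $\sigma\norm{X_0}\ge\Delta/2$. Fano's inequality gives $\alpha\le e^{-\Delta^2/(9\sigma^2)}=e^{-5c/\sigma^2}$ for small $\sigma$.

Condition on one component, and let $\mu$ be the law of $X$. Let $n_x$ be the density of $x+\sigma X_0$, and let $n$ be the density of $V$. Then
\[
\E\Var(g(X)\mid V)=\frac12\iint(g(x)-g(x'))^2\Big(\int\frac{n_xn_{x'}}n\Big)\mu(\mathrm dx)\,\mu(\mathrm dx').
\]
By Cauchy--Schwarz, the inner integral is at least $(\int\sqrt{n_xn_{x'}})^2=e^{-\norm{x-x'}^2/(4\sigma^2)}$.

Fix $r>0$. Cover the component by finitely many open balls $B_i$ of radius $r$ centered in it. Join two balls when their intersection meets the component, in which case that intersection has positive mass. The resulting graph is connected.

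Let $\mathcal V=\sum_i\Var(g(X)\mid X\in B_i)$. Comparing the means on two adjacent balls with the mean on their intersection bounds their squared difference by a constant times $\mathcal V$. Summing along paths gives $\Var g(X)\le C_r\mathcal V$, with $C_r$ independent of $g$ and $\sigma$. Points in one ball are within distance $2r$, so the spectral gap satisfies $\lambda\ge c_re^{-r^2/\sigma^2}$ for some $c_r>0$.

Since $r$ is arbitrary, Proposition~\ref{prop:eta}(b) gives $1-\eta\ge e^{-o(\sigma^{-2})}$. For pair (II), $1-\kappa=O(e^{-c/\sigma^2})$. Hence $\kappa>\eta$ for small $\sigma$, and
\[
\delta\le e^{-(5c-o(1))/\sigma^2}=o\big((1-\beta)^4\big).
\]
The three conclusions follow from Theorem~\ref{thm:main}, because separation of the optimal points gives $\norm{M^*}_F\ge(1-\beta)^2/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
For (a), append the coordinate $\sqrt s\,g$ to an optimal constellation. The class and nuisance blocks are independent, so this encoder has
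\[
\cG\ge F^*-\alpha+\frac12\log\frac{1+s}{1+(1-\eta)s}-\frac{\beta s}2.
\]
The last two terms vanish at $s=0$ and together have slope $(\eta-\beta)/2>0$ there. Let $c(\beta,\eta)>0$ be the maximum of their sum. By Eqs.~\eqref{eq:prototype} and~\eqref{eq:upper}, every encoder satisfies $\cG\le F^*+\eta I(C;Z\mid Y)$. Comparing the two bounds proves (a).

For (b), define the gain of an encoder as the reduction in the profiled objective relative to the zero code. Consider a code that is a function of $Y$ and has energy $\mathsf P>0$. Let $p$ be the posterior of $Y$ given $Z$. Its gain is
\[
\Delta^2\,\E\norm{p-\pi}^2-\beta\mathsf P/2.
\]
One has $\E\norm{p-\pi}^2\le1$. Pinsker's inequality and Eq.~\eqref{eq:energy} also give $\E\norm{p-\pi}^2\le2I(Y;Z)\le\mathsf P$. If this code were optimal, its gain would lie in $[0,\Delta^2]$, which forces $\beta\le2\Delta^2$. The scalar code $U=g$ would then have gain $(\Lambda-\beta)/2>\Delta^2$, a contradiction.
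\end{proof}

\end{document}
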